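# Dynamic controllability of flexible plans with branches and loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based planners cope with uncertain durations through flexible plans, whose temporal networks can be checked for dynamic controllability in polynomial time. A flexible plan, however, can neither branch on what the environment does nor repeat itself. Timeline-based games lift these restrictions at a doubly exponential cost. This paper introduces *plan graphs*: finite graphs whose nodes are temporal networks with uncontrollable durations, and through which the environment chooses a possibly infinite path. We work in discrete time, with constants in binary. We prove that dynamic controllability of a given plan graph is decidable in polynomial time if the graph is *anchored*. This means that every deadline passed on to a later node is counted from an event that has already happened, or from the end of a task that has already started, when the environment makes its next choice. Every controllable anchored graph has an explicit executive that performs each event, in each scenario, no later than any other correct strategy. Anchored graphs can express a winning strategy for every timeline-based game that the controller wins. Without anchoring, dynamic controllability is undecidable, even when all durations are controllable.

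## 1 Introduction

Timeline-based planning [18] describes a system through the concurrent evolution of its components. Its solutions are *flexible plans* [4], which fix the activities of each component and leave their timing to be decided during execution. The timing information of such a plan is usually represented by a simple temporal network with uncertainty (STNU) [20]. Morris and Muscettola showed that dynamic controllability of STNUs is decidable in polynomial time [17], and Morris later gave a cubic algorithm [16]. A planner can therefore search for a plan and certify cheaply that it can be executed.

Gigante, Montanari, Cialdea Mayer, Orlandini, and Reynolds [9] pointed out that flexible plans cannot react to *nondeterminism*, that is, to the environment's choice of what to do next. They introduced timeline-based games to treat nondeterminism together with temporal uncertainty. Solving these games is 2EXPTIME-complete [10], and controllers are synthesised as finite-state machines of doubly exponential size [1]. A singly exponential construction is known for a fragment without metric constraints or disjunctions [6]. These results leave open whether a plan can handle both kinds of uncertainty, over an unbounded horizon, and still have a polynomial controllability test.

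The neighbouring formalisms do not provide such a test. Conditional temporal networks [19, 13] add branching but no loops, and their dynamic controllability is PSPACE-complete [3, 2]. Timed games are EXPTIME-complete [11]. Consistency of P-time event graphs, which repeat one network forever, is decidable in polynomial time [21], but these graphs have neither branching nor uncontrollable durations. Scenario-based dataflow [8] lets an automaton choose the next piece of work, but there the timing is determined by precedence constraints alone.

This paper defines *plan graphs*. Each node is an STNU that may refer to events of earlier nodes, and the environment chooses the nodes one after another along the edges. Work left over from many nodes may be pending at once, so the set of execution states is in general infinite. We call a graph *anchored* if each deadline that crosses a choice of the environment is counted from an event that the controller can no longer influence when that choice is made. Precedences between nodes and constraints inside a node are unrestricted.

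The main result is that dynamic controllability of anchored plan graphs, in discrete time, is decidable in polynomial time (Theorem 15). The reason is that everything the future demands from the past can be summarised by ordinary difference constraints. The same summary yields an executive that is earliest in every scenario. If anchoring is dropped, the problem becomes undecidable (Theorem 16). As with STNUs, these results concern a *given* plan. Finding one that satisfies the rules of a planning domain remains a separate task.

Section 2 recalls the basic notions, and Section 3 illustrates what the existing approaches miss. Section 4 defines plan graphs and relates them to games. Section 5 proves the two main results, and Section 6 lists some open questions.

## 2 Flexible plans and games

### 2.1 Basic definitions

A timeline is a sequence of *tokens*, each assigning a value to a state variable over an interval. A flexible plan fixes the tokens and constrains the distances between their endpoints. We assume that uncontrollable durations vary independently within finite bounds. The following structure is then all that matters for controllability.

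**Definition 1 (Network).** A *network* consists of:

- a finite set $V$ of *points*, each either *controllable* or *contingent*;
- for each contingent point $C$, a controllable *activation point* $A_C$ and integers $1\le l_C\le u_C$;
- a finite set of *constraints* $Q-P\le w$, with $w\in\mathbb Z$.

We call $P$ the *source* and $Q$ the *target* of the constraint, which is a deadline for $Q$ counted from $P$. Lower bounds and equalities are abbreviations for such constraints. All integers are written in binary.

As in [9], the controller is called Charlie and the environment Eve. Time ranges over $\mathbb N$. Charlie executes the controllable points. Eve picks an integer duration $d\in[l_C,u_C]$ for each contingent point $C$, which then occurs $d$ units after $A_C$. At each instant Charlie first learns which contingent points occur, and then acts.

Consecutive uncontrollable tokens are represented by placing a controllable point at distance zero from the end of the first. A fixed reaction delay, such as the unit delay of [9], is represented by letting $C$ stand for the first instant at which Charlie may act on the event, and shifting the constants accordingly.

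### 2.2 Timeline-based games

In a timeline-based game the players build timelines round by round. Charlie wins if he can satisfy the system rules against every strategy of Eve that respects the domain rules. We need only one fact about these games, which follows from the finite arena of [9, 10] and is made constructive in [1]. If Charlie wins, then he has a winning strategy given by a finite Moore machine: each state prescribes his move, and each of Eve's finitely many replies determines the next state.

## 3 Limitations of the current approaches

Consider a satellite that receives a request every 10 time units. Eve decides whether the request is *light* or *heavy*, and never issues two heavy requests in a row. Each request needs a shot, of uncontrollable duration in $[1,3]$, followed by a downlink. The downlink has uncontrollable duration in $[2,7]$ for a light request and in $[2,u]$ for a heavy one. It must start at most 2 units after the shot ends, and not before the previous downlink ends. It must finish within $W$ units of the request.

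Charlie should start a shot only when he is sure that the previous downlink will end within 3 units. For $u=13$ and $W\ge17$, this policy works forever. For $u=14$, no policy works, whatever $W$ is: by alternating the two kinds of request, Eve adds one unit of backlog every two requests.

No flexible plan describes this policy, since the sequence of tokens is not known in advance. Re-planning over a short horizon notices the growing backlog only when a deadline can no longer be guaranteed. Unrolling the problem into a conditional network reveals the failure only after about $2W$ requests, which is exponential in the size of the description. A game arena must record the pending requests, and there can be exponentially many such sequences in $W$.

Yet the whole behaviour is generated by two small networks and a rule for chaining them. The next section takes this as the definition of a plan.

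## 4 Plan graphs

Networks refer to one another through *markers*, which are names for earlier points.

**Definition 2 (Plan graph).** A *plan graph* $\Pi$ consists of a finite directed graph $(B,E)$, whose nodes are called *blocks* and are all reachable from an initial block $b_0$, and a finite set $R$ of *markers* containing a marker $\mathsf{in}$. Each block $b$ has:

- a network with point set $V_b$, whose constraints may also use markers as sources and targets;
- a controllable point $o_b\in V_b$, its *exit*;
- an *update* $\rho_b:R\to V_b\cup R\cup\{\bot\}$, with $\rho_b(\mathsf{in})=o_b$.

Every block implicitly contains the constraints $\mathsf{in}-P\le-1$, for all $P\in V_b$. A block without successors is *terminal*.

The initial block is revealed at time 0. One unit after Charlie executes an exit, Eve reveals a successor block. Other points of the earlier blocks may still be waiting at that time.

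**Definition 3 (Scenario).** A *scenario* consists of a maximal path $b_0b_1\dots$, finite or infinite, with a fresh copy of the points of $b_n$ at each *position* $n$, and a duration $d(C)\in[l_C,u_C]$ for each contingent point $C$ among these copies.

At position $n$, an element of $V_{b_n}$ denotes its copy at that position. All markers are undefined at position 0. At position $n+1$, a marker $r$ denotes what $\rho_{b_n}(r)$ denotes at position $n$, where $\bot$ is always undefined.

Two scenarios *share* the points in the longest common prefix of their paths.

**Definition 4 (Dynamic controllability).** A *strategy* $\sigma$ assigns a time $\sigma_\omega(X)\in\mathbb N$ to each controllable point $X$ of each scenario $\omega$. It extends to contingent points by $\sigma_\omega(C)=\sigma_\omega(A_C)+d(C)$. It is *viable* if, at every position of every scenario, it satisfies all the constraints whose source and target are defined.

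For scenarios $\omega,\omega'$ with durations $d,d'$, the *separation time* $\operatorname{sep}_\sigma(\omega,\omega')$ is the least of the following numbers, or $+\infty$ if there are none:

1. $\sigma_\omega(A_C)+\min(d(C),d'(C))$, for each shared contingent point $C$ with $d(C)\ne d'(C)$;
2. $\sigma_\omega(o)+1$, if the paths differ and $o$ is the last shared exit.

The strategy is *dynamic* if, for all $\omega,\omega'$ and every shared controllable point $X$,
$$\sigma_\omega(X)<\operatorname{sep}_\sigma(\omega,\omega')\quad\Longrightarrow\quad\sigma_{\omega'}(X)=\sigma_\omega(X).\tag{1}$$
The plan graph is *dynamically controllable* if it has a viable dynamic strategy.

The separation time is the first instant at which Charlie can tell the two scenarios apart. He may thus use everything he has observed, in any block. For a single block without edges, this is dynamic controllability of an STNU in discrete time.

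Implication (1) also holds for a shared contingent point. If it occurs before the separation time, then both its duration and the time of its activation point agree in the two scenarios.

We use the following reformulation, which is the analogue of one given by Comin and Rizzi for conditional networks [5].

**Lemma 5.** *A strategy $\sigma$ is dynamic if and only if, for all $\omega,\omega'$ and every shared controllable point $X$,*
$$\sigma_\omega(X)\ge\min\bigl(\sigma_{\omega'}(X),\operatorname{sep}_\sigma(\omega,\omega')\bigr).$$

*Proof.* Clearly (1) implies the inequality. Conversely, let $t$ be the first time at which one of the two schedules executes a shared controllable point that the other does not. If there is no such time, we are done. Otherwise, say $\sigma_\omega(X)=t<\sigma_{\omega'}(X)$. The inequality gives $\operatorname{sep}_\sigma(\omega,\omega')\le t$. The activation point or exit responsible for this value is executed before $t$, so it has the same time in $\omega'$. Hence $\operatorname{sep}_\sigma(\omega',\omega)\le t$ as well. Since the schedules agree before $t$, (1) holds in both directions. ∎

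**Definition 6 (Anchored plan graph).** A controllable point $X\in V_b$ is *settled* if it is $o_b$ or if $b$ contains the constraint $X-o_b\le0$. A contingent point is *settled* if its activation point is. A plan graph is *anchored* if, at every position of every scenario, each defined marker used there as the source of a constraint denotes a settled point.

A settled contingent point may occur many blocks later. Markers used as targets may denote any point, even the end of a task that has not started. Whether a marker can be defined at a block, and whether it can denote an unsettled point there, are reachability questions on pairs of a block and a marker. Anchoring can therefore be checked in polynomial time.

The example of Section 3 has an initial block containing only an exit, and one block for each kind of request. The latter have points $A_1,C_1$ for the shot, points $A_2,C_2$ for the downlink, and constraints
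$$o-\mathsf{in}=10,\qquad 0\le A_2-C_1\le2,\qquad \mathsf{last}-A_2\le0,\qquad C_2-\mathsf{in}\le W,$$
with $\rho(\mathsf{last})=C_2$. The only marker used as a source is $\mathsf{in}$, so the graph is anchored.

Some games won by Charlie have no controllable flexible plan [9]. A simple observation shows that anchored plan graphs do not have this defect.

**Proposition 7.** *If Charlie wins a timeline-based game, then there is an anchored, dynamically controllable plan graph, labelled by moves, whose scenarios are the plays of a winning strategy.*

*Proof.* Take a winning Moore machine. We may assume that its state records which replies of Eve are legal. Create one block for the initial state and one for each transition on a legal reply, connected as in the machine. Each block has its exit as its only point, with the constraint $o-\mathsf{in}\le1$. Label the block with Eve's reply, if any, and with Charlie's move in the state reached. Executing the $n$-th exit at time $n$ is viable and dynamic. ∎

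Plan graphs can also be much smaller than Moore machines. Consider two blocks, one for each value of a bit, that may follow each other freely. Give each the constraints $o-\mathsf{in}=1$ and $X-o=W$, where $X$ outputs the bit. This anchored graph has size $O(\log W)$ and repeats Eve's bits with delay $W$. A Moore machine needs at least $2^W$ states to do so.

## 5 Decidability and complexity

In Sections 5.1–5.4 we fix an anchored plan graph $\Pi$. We first show that Charlie can schedule each block without regard to the later ones. We then characterise controllability by a finite system of inequalities, and solve that system in polynomial time. Section 5.5 treats graphs that are not anchored.

### 5.1 Causal strategies

Write $\eta\equiv_n\omega$ if the two scenarios have the same blocks and durations at positions $0,\dots,n$. A strategy is *causal* if $\eta\equiv_n\omega$ implies that it gives each point at position $n$ the same time in $\eta$ and $\omega$. A dynamic strategy need not be causal, since a point may still be waiting when later blocks are revealed.

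**Lemma 8.** *For every viable dynamic strategy $\sigma$ for $\Pi$, there is a viable, dynamic and causal strategy $\sigma^*\le\sigma$.*

*Proof.* For a point $P$ at position $n$, put
$$\sigma^*_\omega(P)=\min\{\sigma_\eta(P):\eta\equiv_n\omega\}.$$
This respects the durations of contingent points, is causal, and is at most $\sigma$.

Settled points keep their times. Indeed, let $X$ be a settled controllable point at position $n$, let $o$ be the exit there, and let $\eta\equiv_n\omega$. By viability, all points at later positions come after $o$. Hence $\operatorname{sep}_\sigma(\omega,\eta)>\sigma_\omega(o)\ge\sigma_\omega(X)$, and so $\sigma_\eta(X)=\sigma_\omega(X)$. The claim for settled contingent points follows.

For viability, consider a constraint $Q-P\le w$ imposed at position $n$ of $\omega$. If $P$ is a marker, it denotes a settled point, and
$$\sigma^*_\omega(Q)\le\sigma_\omega(Q)\le\sigma_\omega(P)+w=\sigma^*_\omega(P)+w.$$
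Otherwise $P$ is at position $n$. Choose $\eta\equiv_n\omega$ attaining the minimum for $P$. The same constraint is imposed in $\eta$, and $Q$ is at a position at most $n$. Thus $\sigma^*_\omega(Q)\le\sigma_\eta(Q)\le\sigma^*_\omega(P)+w$.

To see that $\sigma^*$ is dynamic, let $X$ be a controllable point at position $n$ shared by $\omega$ and $\omega'$. Choose $\eta\equiv_n\omega$ attaining the minimum for $X$. Obtain $\eta'$ from $\eta$ by using the durations of $\omega'$ at positions $0,\dots,n$. Then $\eta'\equiv_n\omega'$, so $\sigma_{\eta'}(X)\ge\sigma^*_{\omega'}(X)$.

Every term of $\operatorname{sep}_\sigma(\eta,\eta')$ comes from a contingent point $C$, at a position at most $n$, on which $\omega$ and $\omega'$ differ. For this point, $\sigma_\eta(A_C)\ge\sigma^*_\omega(A_C)$. Hence $\operatorname{sep}_\sigma(\eta,\eta')\ge\operatorname{sep}_{\sigma^*}(\omega,\omega')$. Lemma 5 for $\sigma$ now gives
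$$\sigma^*_\omega(X)=\sigma_\eta(X)\ge\min\bigl(\sigma^*_{\omega'}(X),\operatorname{sep}_{\sigma^*}(\omega,\omega')\bigr),$$
and Lemma 5 for $\sigma^*$ concludes the proof. ∎

### 5.2 A finite system of inequalities

Let $T_b$ be the set of markers that are defined at some occurrence of $b$. A constraint of $b$ whose target is a marker outside $T_b$ is never imposed, and we delete it.

For each marker $r$ we introduce two symbols $\overline r$ and $\underline r$, and we let $S$ be the set of all these symbols. Both are defined at a position exactly when $r$ denotes a settled point there. The time of $\overline r$ is the time of that point. The time of $\underline r$ is the same if the point is controllable. If it is a contingent point $C$, the time of $\underline r$ is that of $A_C$ plus $l_C$, the earliest time at which $C$ could occur.

The update of a block extends to $S$ as follows.

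| $\rho_b(r)$ | $\rho_b(\overline r)$ | $\rho_b(\underline r)$ |
|---|---|---|
| a marker $s$ | $\overline s$ | $\underline s$ |
| a settled controllable point $X$ | $X$ | $X$ |
| a settled contingent point $C$ | $C$ | $A_C$ |
| anything else | $\bot$ | $\bot$ |

Put $\lambda_b(\underline r)=l_C$ in the third case, and $\lambda_b(P)=0$ for all other $P\in S$. The time of $P\in S$ at position $n+1$ is then the time of $\rho_{b_n}(P)$ at position $n$, plus $\lambda_{b_n}(P)$.

The unknowns of the system are bounds on distances. The unknown $D_b(P,Q)$ bounds $Q-P$ at all occurrences of $b$. The unknown $U_b(P,C)$ bounds $A_C-P$ at those occurrences where $C$ has its maximum duration. Their values lie in $\mathbb Z\cup\{\pm\infty\}$, with the convention $(+\infty)+(-\infty)=+\infty$.

**Definition 9 (Bounding system).** The *bounding system* of $\Pi$ has unknowns $D_b(P,Q)$ and $U_b(P,C)$, for each block $b$, each $P\in V_b\cup S$, each $Q\in V_b\cup T_b$, and each contingent $C\in V_b$. For each block it has the following inequalities, where the subscript $b$ is omitted.

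- **(R1)** $U(C,C)\le-u_C$, and $D(P,Q)\le w$ for each constraint $Q-P\le w$. A marker $r$ used as a source is read as $\overline r$.
- **(R2)** $D(P,Q')\le D(P,Q)+D(Q,Q')$ and $U(P,C)\le D(P,Q)+U(Q,C)$, for $Q\in V_b$.
- **(R3)** $D(A_C,Q)\le l_C+D(C,Q)$, if $D(C,Q)<0$ or $Q\in T_b$.
- **(R4)** $U(A_C,C')\le l_C+U(C,C')$, if $C\ne C'$ and $U(C,C')<0$.
- **(R5)** $D(P,A_C)\le\max(U(P,C),-l_C)$ for $P\in V_b$, and $D(P,A_C)\le U(P,C)$ for $P\in S$.
- **(R6)** $D(\underline r,Q)\le D(\overline r,Q)$, if $Q\in V_b$ and $D(\overline r,Q)<0$.

For each edge $(b,b')$, each $P\in S$ with $\rho_b(P)\ne\bot$, and each $Q\in T_{b'}$ with $\rho_b(Q)\in V_b\cup T_b$, it also has:

- **(R7)** $D_b(\rho_b(P),\rho_b(Q))\le D_{b'}(P,Q)+\lambda_b(P)$.

A solution is *conflict-free* if, for every $b$ and every $P\in V_b$, we have $D_b(P,P)\ge0$ and no value $D_b(P,Q)$ or $U_b(P,C)$ is $-\infty$.

On the points of a single block, (R2)–(R5) are essentially the reductions of Morris and Muscettola [17]. For markers, (R3) and (R5) take stronger forms, which causality justifies. This is why only ordinary difference bounds need to cross an edge in (R7).

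**Lemma 10.** *Let $\sigma$ be viable, dynamic and causal. Let $D_b(P,Q)$ be the supremum of $\sigma_\omega(Q)-\sigma_\omega(P)$ over all occurrences of $b$, in all scenarios $\omega$, at which $P$ and $Q$ are defined. Let $U_b(P,C)$ be the supremum of $\sigma_\omega(A_C)-\sigma_\omega(P)$ over those at which $P$ is defined and $d(C)=u_C$. With $\sup\varnothing=-\infty$, these values form a conflict-free solution.*

*Proof.* For $P\in V_b$, the suprema range over nonempty sets and $D_b(P,P)=0$. So there is no conflict. Inequalities (R1) and (R2) are immediate.

For (R3)–(R6) we use the following consequence of (1). Suppose two scenarios differ only in the duration of one point $C$. Then $A_C$ has the same time $a$ in both, and so does every point that comes before time $a+l_C$ in either of them. Fix an occurrence of $b$ in a scenario $\omega$ that contributes to the left-hand side of the inequality considered.

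(R3) Let $\omega'$ give $C$ duration $l_C$. If $Q\in T_b$, its time is unchanged by causality. If $D(C,Q)<0$, then $Q$ precedes $C$ in $\omega'$, so its time is again unchanged. In both cases,
$$\sigma_\omega(Q)-\sigma_\omega(A_C)=l_C+\sigma_{\omega'}(Q)-\sigma_{\omega'}(C)\le l_C+D(C,Q).$$

(R4) Apply the same argument to $A_{C'}$. Since $C\ne C'$, the duration of $C'$ is still maximal in $\omega'$.

(R5) Let $\omega'$ give $C$ duration $u_C$. If $P\in V_b$ and $\sigma_\omega(A_C)-\sigma_\omega(P)\le-l_C$, there is nothing to prove. Any other $P\in V_b$ comes before time $\sigma_\omega(A_C)+l_C$ and keeps its time. Every $P\in S$ keeps its time by causality. In these cases $\sigma_\omega(A_C)-\sigma_\omega(P)\le U(P,C)$.

(R6) If $r$ denotes a controllable point, the two symbols have the same time. If it denotes a contingent point $C$, let $\omega'$ give $C$ duration $l_C$. Then $Q$ precedes $C$ in $\omega'$ and keeps its time. Hence $\sigma_\omega(Q)-\sigma_\omega(\underline r)=\sigma_{\omega'}(Q)-\sigma_{\omega'}(\overline r)\le D(\overline r,Q)$.

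(R7) Suppose the occurrence is at position $n$. Choose $\omega'\equiv_n\omega$ with $b'$ at position $n+1$. By causality, $\rho_b(P)$ and $\rho_b(Q)$ keep their times. The bound $D_{b'}(P,Q)$ at position $n+1$ of $\omega'$ gives the inequality. ∎

### 5.3 Executing a plan graph

We now turn a conflict-free solution $(D,U)$ into a strategy. As in the execution of STNUs (see [12]), Charlie provisionally assumes that unfinished uncontrollable tasks will take as long as possible.

At time $t$ he first receives Eve's *announcements*: the contingent points that occur at $t$, and possibly a new block. A point of a revealed block is *pending at $t$* if it has not happened by this moment, just before Charlie acts. We write $\tau(P)$ for the time at which $P$ happens.

**Definition 11 (Executive).** At time $t$, the *executive* computes a *forecast* $f_t$ for all revealed points, in order of position. If $P$ is not pending, then $f_t(P)=\tau(P)$. At a position with block $b$, the defined markers already have forecasts. On the pending points of that position, $f_t$ is the least solution of
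$$t\le f(P),\qquad f(Q)\le f(P)+D_b(P,Q),\qquad f(A_C)\le f(P)+U_b(P,C).\tag{F}$$
Here $P$ ranges over the pending points of the position, $C$ over its pending contingent points, and $Q$ over $V_b$ and the defined markers. The executive then executes every pending controllable point $X$ with $f_t(X)=t$.

**Lemma 12.** *The forecasts exist, and $f_{t+1}\le f_t$ on the points revealed by time $t$. Equality holds if nothing is announced at $t+1$. Every point eventually happens, and the resulting strategy $\tau$ is dynamic.*

*Proof.* Consider the graph on $V_b$ with arcs $P\to Q$ of weight $D(P,Q)$ and arcs $P\to A_C$ of weight $U(P,C)$, omitting arcs of weight $+\infty$. Suppose it has a negative closed walk, and take one with fewest arcs.

If some arc $P\to Q$ of the walk has weight $w\ge0$, then $D(P,Q)\le w$, by (R5) if it is an arc of the second kind. By (R2) this arc can be merged with the next one, giving a shorter negative closed walk. Hence all the arcs are negative. By (R5), $D(P,Q)<0$ along each of them, and (R2) gives $D(P,P)<0$, a conflict.

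So there is no negative cycle, and no bound in (F) is $-\infty$. Therefore (F) has a least solution, which is integral and can be found by the Bellman–Ford algorithm.

Every pending point that is not executed at $t$ has forecast at least $t+1$. For controllable points this holds by definition. For a contingent point, (F) and (R1) give $f_t(C)\ge f_t(A_C)+u_C$. This exceeds $t$, either because $A_C$ is pending, or because $A_C$ has happened and $C$ has not yet occurred.

It follows that the points no longer pending at $t+1$ satisfy $\tau(P)\le f_t(P)$. By induction on the position, the forecasts of the markers have not increased either. So the values of $f_t$ on the points pending at $t+1$ satisfy (F) at time $t+1$, and $f_{t+1}\le f_t$.

If nothing is announced at $t+1$, the pending contingent points are the same as at $t$. By induction on the position, so are the forecasts of the markers. Then $f_{t+1}$ satisfies (F) at time $t$: for a point $P$ executed at $t$, this follows from $f_{t+1}\le f_t$ and $f_{t+1}(P)=f_t(P)$. Hence $f_t\le f_{t+1}$.

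A point pending at $t$ has forecast at least $t$, and forecasts never increase. So every point happens no later than its first forecast. Finally, by induction on time, the executive receives the same announcements and acts in the same way in two scenarios before their separation time. Thus $\tau$ is dynamic. ∎

**Lemma 13.** *The strategy $\tau$ is viable.*

*Proof.* Fix a scenario, and let $t_n$ be the time at which position $n$ is revealed. Only defined markers and symbols are considered. At position $n$ and time $t\ge t_n$, call $P\in V_{b_n}\cup S$ *active* if $\tau(P)\le t$ or if $P$ has the form $\underline r$. We prove by induction on $n$ that the constraints at position $n$ hold, together with
$$f_t(Q)\le\tau(P)+D_{b_n}(P,Q)\quad\text{for all }t\ge t_n,\text{ all }P\in S\text{ active at }t,\text{ and all markers }Q.\tag{$H_n$}$$
Statement $(H_0)$ is vacuous. Assume $(H_n)$, put $b=b_n$, and omit the subscript $b$ from $D$ and $U$.

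Call $P$ *safe at $t$* if
$$f_t(Q)\le\tau(P)+D(P,Q)\qquad\text{and}\qquad f_t(A_C)\le\tau(P)+U(P,C)\tag{2}$$
for all $Q\in V_b\cup T_b$ and all pending contingent points $C\in V_b$. By Lemma 12, once $P$ is safe it stays safe.

Let $g_t$ be obtained from $f_t$ by lowering its values on the pending points of position $n$ to $t$. Thus $g_t\le f_t$, and $g_t\le t$ on $V_b$.

*Claim. If $P$ is active at $t$ and satisfies (2) with $g_t$ in place of $f_t$, then $P$ is safe at $t$.*

Put $h(Q)=\tau(P)+D(P,Q)$ on the pending points of position $n$, and $h=f_t$ elsewhere. By hypothesis, $h\ge t$ on these pending points, and $h$ satisfies the first inequality of (2).

It also satisfies the second. If $A_C$ is not pending, this is the hypothesis. If $A_C$ is pending, it suffices to show $D(P,A_C)\le U(P,C)$. For $P\in S$ this is (R5). For $P\in V_b$ it follows from (R5), because $D(P,A_C)\ge t-\tau(P)\ge0>-l_C$.

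Now let $Q\in V_b$ be pending. By (R2), these inequalities give $h(Q')\le h(Q)+D(Q,Q')$ and $h(A_C)\le h(Q)+U(Q,C)$. So $h$ satisfies (F), possibly with values $+\infty$. Then $\min(h,f_t)$ is a finite solution of (F), whence $f_t\le h$. This proves the claim.

We next show that every $P$ is safe as soon as it is active. For $P\in S$, the second inequality of (2) follows from the first by (R5), and the same is true with $g_t$ in place of $f_t$.

(a) *$P\in S$ is active at $t=t_n$.* For markers $Q$, use $(H_n)$. For $Q\in V_b$, (R1) and (R2) give $D(P,\mathsf{in})\le D(P,Q)-1$. Hence, by $(H_n)$,
$$g_t(Q)\le t_n=\tau(\mathsf{in})+1\le\tau(P)+D(P,\mathsf{in})+1\le\tau(P)+D(P,Q).$$
The claim applies.

(b) *$P=\overline r$ becomes active at $t=\tau(P)>t_n$.* For markers $Q$, use $(H_n)$. Let $Q\in V_b$. If $D(P,Q)\ge0$, it suffices that $g_t(Q)\le t$. Otherwise we use (R6) and the fact that $\underline r$ is safe by (a):
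$$g_t(Q)\le\tau(\underline r)+D(\underline r,Q)\le\tau(P)+D(P,Q).$$
The claim applies.

(c) *$P\in V_b$ is controllable and is executed at $t$.* Then $f_t(P)=t=\tau(P)$, and (2) is part of (F).

(d) *$P=C\in V_b$ is contingent and occurs at $t$.* Then $A_C$ is safe by (c), and $\tau(A_C)+l_C\le t$. If $Q$ is a marker or $D(C,Q)<0$, (R3) gives
$$g_t(Q)\le\tau(A_C)+D(A_C,Q)\le t+D(C,Q).$$
For any other $Q$, it suffices that $g_t(Q)\le t$. Let $C'$ be a pending contingent point, so that $C'\ne C$. The same two cases, with (R4) in place of (R3), give $g_t(A_{C'})\le t+U(C,C')$. The claim applies.

For large $t$, all points up to position $n$ have happened and every $P$ is active. Then (2) reads $\tau(Q)-\tau(P)\le D(P,Q)$. Since $\Pi$ is anchored, $\overline r$ is defined whenever a defined marker $r$ is the source of a constraint. By (R1), all the constraints at position $n$ hold.

It remains to prove $(H_{n+1})$. Let $P\in S$ be active at position $n+1$ and time $t\ge t_{n+1}$. Then $\rho_b(P)$ is active at position $n$. For $P=\overline r$ this holds because the two have the same time. For $P=\underline r$ it holds because $\rho_b(P)$ is either some $\underline s$ or a settled controllable point, which was executed before $t_{n+1}$. By safety and (R7), for every marker $Q$ at position $n+1$,
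$$f_t(Q)=f_t(\rho_b(Q))\le\tau(\rho_b(P))+D_b(\rho_b(P),\rho_b(Q))\le\tau(P)+D_{b_{n+1}}(P,Q).\qquad∎$$

### 5.4 Solving the system

Applying the inequalities repeatedly may take exponentially many steps, as in the example of Section 3. We accelerate the iteration along decreasing cycles. This technique is known from interval analysis [7], and we give a proof for the forms needed here.

**Lemma 14.** *Consider $m$ inequalities in $N$ unknowns over $\mathbb Z\cup\{\pm\infty\}$, of the forms*
$$x\le c,\qquad x\le y+c,\qquad x\le y+z,\qquad (y<0\Rightarrow x\le y+c),\qquad x\le\max(y,c),$$
*where $c\in\mathbb Z$ and at most $N$ inequalities have the last form. The system has a greatest solution, which can be computed with $O(N^2(N+m))$ arithmetic operations on integers of polynomial length.*

*Proof.* Read the right-hand side of a conditional inequality as $+\infty$ when $y\ge0$. All right-hand sides are then monotone, so the supremum $\nu$ of all solutions is a solution.

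We maintain a vector $v\ge\nu$, initially $+\infty$ everywhere. A *round* simultaneously replaces each $v(x)$ by the minimum of $v(x)$ and the right-hand sides for $x$, evaluated at $v$. If a round changes nothing, then $v=\nu$ and we stop.

Call an inequality $x\le\max(y,c)$ *exhausted* when $v(x)\le c$. We make *progress* when an inequality first becomes exhausted, or an unknown first becomes $-\infty$. This happens at most $2N$ times.

A *phase* consists of $N+1$ rounds. Suppose a phase neither stops nor makes progress. If an unknown changes in round $j\ge2$, then some argument of the inequality giving its new value changed in round $j-1$. Tracing back from the last round yields unknowns $x_1,\dots,x_{N+1}$, where $x_j$ receives a new finite value $w_j$ in round $j$. For $j\ge2$ we have
$$\nu(x_j)\le\max\bigl(\nu(x_{j-1})+w_j-w_{j-1},\;c_j\bigr),\tag{3}$$
where $c_j$ is the constant of the inequality used if it has the last form, and $-\infty$ otherwise.

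For a sum, (3) holds because the other argument was evaluated at a value no smaller than its value in $\nu$. For a conditional inequality, it holds because $\nu(x_{j-1})\le w_{j-1}<0$. For the last form, the absence of progress gives $w_j=w_{j-1}>c_j$, and the inequality is still not exhausted at the end of the phase.

Choose $i<k$ with $x_i=x_k$. Then $\delta=w_i-w_k>0$. Put
$$s=\min_{i<j\le k}(w_j-c_j),\qquad e_j=w_j-\nu(x_j),$$
where the value $+\infty$ is allowed. By (3), $e_j\ge\min(e_{j-1},s)$ for $i<j\le k$. Since $e_i=e_k+\delta$, we get $e_k\ge\min(e_k+\delta,s)$, and so $e_k\ge s$. It follows that $e_i\ge s$, and then that $e_j\ge s$ for all $i<j\le k$.

We may therefore replace $v(x_j)$ by $\min(v(x_j),w_j-s)$ for these $j$, keeping $v\ge\nu$. If $s=+\infty$, an unknown becomes $-\infty$. Otherwise the inequality attaining $s$ becomes exhausted. In both cases we make progress.

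There are thus at most $2N+1$ phases. Each round or acceleration at most triples the largest absolute value among the finite numbers seen so far, constants included. Their length therefore grows by $O(N^2)$ bits in total. ∎

We can now state the main result. Let $k=|R|+\max_b|V_b|$.

**Theorem 15.** *Let $\Pi$ be an anchored plan graph.*

1. *Dynamic controllability of $\Pi$ is decidable in polynomial time. The number of arithmetic operations is bounded by a polynomial that does not depend on the constants.*
2. *If $\Pi$ is dynamically controllable, then the executive based on the greatest solution of the bounding system is viable and dynamic. It needs to recompute its forecast only when something is announced, using $O(k^3)$ operations for each position that has pending points.*
3. *In that case, the executive performs every point of every scenario no later than any viable dynamic strategy.*

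*Proof.* The bounding system has $N=O(|B|k^2)$ unknowns. If we keep only the tightest constraint on each ordered pair, it has $O(|B|k^3+|E|k^2)$ inequalities, all of the forms in Lemma 14. Compute its greatest solution $\nu$.

If $\Pi$ is dynamically controllable, Lemmas 8 and 10 give a conflict-free solution. Since $\nu$ is at least as large, it is conflict-free too. Conversely, if $\nu$ is conflict-free, Lemmas 12 and 13 give a viable dynamic strategy. This proves items 1 and 2, the cost in item 2 being that of the Bellman–Ford algorithm.

For item 3, let $\sigma$ be viable and dynamic. By Lemma 8 we may assume that it is causal. By Lemma 10 it then respects all the bounds in $\nu$. Suppose that $\sigma_\omega(X)=t<\tau_\omega(X)$ for some controllable $X$, and choose $t$ least over all points and scenarios. Then, in every scenario, every point $P$ satisfies
$$\sigma(P)\ge\min(\tau(P),t).\tag{4}$$
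Applied to the preceding exit, (4) shows that $X$ has been revealed by time $t$ in the executive's run on $\omega$. So $X$ is pending at $t$, and $f_t(X)>t$.

Let $\omega'$ give maximum duration to all contingent points pending at $t$ in this run. For each such $C$, (4) applied to $A_C$ gives $\sigma_\omega(C)\ge\min(\tau_\omega(C),t+1)>t$. Hence neither strategy separates $\omega$ from $\omega'$ by time $t$. In particular $\sigma_{\omega'}(X)=t$, and the executive has the same forecast $f_t$ in $\omega'$.

By (4), $\sigma_{\omega'}$ is at least $t$ on pending points and at least $f_t$ on the other revealed points. It also respects the bounds $D$, and the bounds $U$ for the pending contingent points. By induction on the position, its values on pending points therefore satisfy (F), and so are at least $f_t$. This gives $\sigma_{\omega'}(X)\ge f_t(X)>t$, a contradiction. ∎

In the games of [9], the domain rules may oblige Eve to stop eventually. The corresponding assumption here is that only finite scenarios count. If a terminal block is reachable from every block, this does not change the answer. Indeed, the proofs of Lemmas 8 and 10 only alter durations and extend prefixes, which can be done within the finite scenarios.

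### 5.5 Plan graphs that are not anchored

Anchoring might appear to be only a convenience for Lemma 8. Without it, however, a later block can demand that an unsettled point be late. Charlie must then postpone the point until the demand is met or until he learns that it will not be made, whichever comes first. This computes the minimum of two times, which is enough to detect errors in the simulation of a counter machine.

The use of resets as unreliable zero tests, with a reserve counter to account for losses, comes from the theory of lossy counter machines [14].

**Theorem 16.** *Dynamic controllability of plan graphs is undecidable. This holds for graphs without contingent points, with at most six points per block, and with only two markers violating the anchoring condition. It also holds if only finite scenarios count.*

*Proof.* It is undecidable whether a deterministic two-counter machine $M$ halts when started with empty counters [15]. We may assume that $M$ empties its counters before halting.

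*An auxiliary system.* Take five integers $p,x_0,x_1,x_2,y$, initially 0, and the following operations:

- $\mathsf{move}(i,j)$ subtracts 4 from $x_i$, adds 4 to $x_j$, and then sets $p:=\min(p,x_i)$;
- $\mathsf{reset}(i)$ sets $x_i:=p$;
- $\mathsf{tick}$ subtracts 1 from $y$.

The numbers $c_i=(x_i-p)/4$ are always natural numbers. If $c_i>0$, then $\mathsf{move}(i,j)$ transfers one unit from $c_i$ to $c_j$. If $c_i=0$, then $\mathsf{reset}(i)$ does nothing. Any other move or reset is called an *error*.

Let $\Gamma$ be a finite graph, with edges labelled by operations, whose paths first perform $\mathsf{move}(1,0)$ any number of times and then perform successive *passes*. A pass starts with $\mathsf{reset}(1)$ and $\mathsf{reset}(2)$, follows the control graph of $M$ from the initial state, and ends with $\mathsf{tick}$ if it reaches the halting state. An increment of counter $i$ is translated as $\mathsf{move}(0,i)$, a decrement as $\mathsf{move}(i,0)$, and the zero branch of a test as $\mathsf{reset}(i)$. Both branches of every test are always available.

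We claim that $M$ halts if and only if some path of $\Gamma$ has $p>y$ just after a tick.

Suppose that $M$ halts. The initial moves can make $c_0$ larger than the sum of the counters at any step of its computation. After the first two resets, that computation can be repeated forever without errors. Then $p$ stays constant while $y$ decreases without bound.

Suppose that $M$ does not halt. Then every completed pass contains an error. The sum $\Phi=p+x_0+x_1+x_2$ never increases, and each error decreases it by at least 4. After $m$ ticks we have $4p\le\Phi\le-4m=4y$. So $p\le y$ at all times, and the claim is proved.

*The plan graph.* There is an initial block, an *operation block* for each edge of $\Gamma$, and terminal blocks $\mathsf{probe}_i$. Unreachable blocks are discarded. Each initial or operation block has controllable points $o,X_0,X_1,X_2,Y,Z$. Its update makes the markers $X_0',X_1',X_2',Y',Z'$ denote the corresponding points.

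The initial block requires $X_0=X_1=X_2=Y=o$ and $Z=o+1$. An operation block requires:

- $o\ge Z'+8$;
- $X_j\ge o$ if the operation is $\mathsf{reset}(j)$, and otherwise $X_j\ge X_j'+9+\delta_j$, where $\delta_j\in\{0,\pm4\}$ is the change that the operation makes to $x_j$;
- $Y\le Y'+8$ and $o\le Y$ if the operation is a tick, and $Y\le Y'+9$ otherwise.

The block $\mathsf{probe}_i$ contains only an exit, and requires $Z'\ge X_i'+1$. Starting from the initial block, operation blocks follow one another as in $\Gamma$. Each operation block also has the successor $\mathsf{probe}_i$, where its *index* $i$ is the first argument of a move, and 0 for any other operation. Only $Y'$ and $Z'$ violate anchoring.

Along a path, write $p_n,x_{j,n},y_n$ for the values after $n$ operations, and put $p_{-1}=0$. If the $n$-th operation has index $i$, then
$$p_n=\min(p_{n-1},x_{i,n}).\tag{5}$$
The *intended times* at position $n$ are
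$$o=9n+p_{n-1},\qquad X_j=9n+x_{j,n},\qquad Y=9n+y_n,\qquad Z=9n+p_n+1.$$

*If $M$ does not halt, the graph is dynamically controllable.* Use the intended times, except that $Z=9n+x_{i,n}+1$ when the next block is $\mathsf{probe}_i$. Execute the exit of a probe as soon as it is revealed.

The listed constraints hold, since $p_n\le y_n$. Every point at an operation position $n$ has time at least $9n+p_n\ge9(n-1)+p_{n-2}+1$, so it follows the previous exit. The strategy is therefore viable.

Two scenarios can disagree on a shared point only if it is the point $Z$ at their last shared position $n$. If $x_{i,n}\le p_{n-1}$, its two possible times coincide by (5). Otherwise both are at least $9n+p_{n-1}+1$, which is the separation time. The strategy is therefore dynamic.

*If $M$ halts, the graph is not dynamically controllable.* Suppose that $\sigma$ is viable and dynamic. The first exit has the same time in all scenarios, and we measure time from it. We show by induction on $n$ that the following hold in every scenario with an initial or operation block at position $n$:

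- $o$ and the points $X_j$ are no earlier than intended;
- $Y$ is no later than intended;
- $Z$ is no earlier than intended, provided the next block is an operation block.

For $n=0$ these follow from the initial constraints. For $n\ge1$, the first two follow from the constraints of the block and the induction hypothesis.

For the third, compare the given scenario $\omega$ with the scenario $\omega'$ that turns to $\mathsf{probe}_i$ after position $n$. The first item holds in both, so
$$\sigma_{\omega'}(Z)\ge9n+x_{i,n}+1,\qquad\operatorname{sep}_\sigma(\omega,\omega')\ge9n+p_{n-1}+1.$$
Lemma 5 and (5) give $\sigma_\omega(Z)\ge9n+p_n+1$.

Now follow a path that has $p>y$ just after a tick. In the block of that tick the constraint $o\le Y$ fails, a contradiction. Every such path can be ended by a probe, so the argument needs only finite scenarios. ∎

## 6 Conclusions and future work

Flexible plans can be given branches and loops without losing their polynomial controllability test, provided that the deadlines crossing a choice of the environment are anchored. Such plans can express a winning strategy for every timeline-based game that the controller wins, and each controllable one has an executive that is earliest in every scenario. Without anchoring, controllability is undecidable even though the controller only chooses times.

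Several questions remain. One is how a planner should search for small anchored graphs that satisfy a given set of synchronisation rules. Others are whether the polynomial bound can be brought close to the cubic bound for a single network, and whether the problem is decidable when just one marker violates anchoring.
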